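# Optimal and Exact Auxiliary Losses for Hessian Imitation in Supervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LEHI method scales its steps using an auxiliary loss whose squared partial derivatives should match the Hessian diagonal of the training loss. For cross-entropy, the existence of such a loss is shown to depend on how the classes are encoded. With a binary output code, a match within a constant factor is possible if and only if the code is closed under AND and OR after some bits are complemented, and the best factor is computed exactly. For the $C$-class softmax model, the best factor over all linear parameterizations is $C-1$. Finally, for arbitrary real codes and class weights, all losses that can be matched exactly are classified. They are sums of independent heads of two kinds: scalar heads, and a determinantal family whose auxiliary losses are the multi-kink solutions of the sine-Gordon equation.

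## 1 Introduction

Adam-type methods divide each component of a step by the square root of an average of squared gradients. The LEHI method of Zhu et al. [15] takes these gradients from an auxiliary loss $z$ rather than from the training loss $\ell$. With $p\in\mathbb R^q$ denoting the network output, the design goal is
$$
\left(\frac{\partial z}{\partial p_i}\right)^2=\frac{\partial^2\ell}{\partial p_i^2}\quad\text{for all } i\in[q]:=\{1,\dots,q\}. \tag{1}
$$
That paper solves (1) for the squared error and, with $z=\arcsin(\tanh(p/2))$, for binary cross-entropy. For several classes it proposes a sum of arcsines as an approximation, without an error bound. It also asserts that a suitable $z$ can be derived for every differentiable loss.

Equation (1) refers to the output coordinates, and in classification these are a modeling choice. A class may be represented by a one-hot vector, a set of attributes, or a set of nodes in a hierarchy. This leads to the question studied here: *for which encodings of the classes can the Hessian of cross-entropy be imitated, and how well?*

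### 1.1 Contributions

We determine the best achievable accuracy for every binary code (Theorem 3.1) and for every linear parameterization of the softmax model (Theorem 3.2). In both settings, whenever any auxiliary loss achieves a finite factor, the arcsine formula of [15], applied to suitable marginal probabilities, is exactly optimal.

Our main result, Theorem 3.3, lists all cross-entropy losses for which (1) is solvable, for any number of outputs and any finite number of classes. The binary auxiliary loss of [15] turns out to be the one-kink member of a family of sine-Gordon solutions. Apart from scalar heads, this family is the only source of exact imitation.

Earlier work is reviewed in §2, the theorems are stated in §3, examples are given in §4, and §5 concludes. The proofs are in the appendices.

## 2 Literature Review

Curvature can be estimated by backpropagating random vectors, as in curvature propagation [9] and Sun's Fisher estimator [13]. A deterministic alternative keeps a rank-one part of the softmax Hessian [7]. These works do not study (1). For one output, (1) defines the classical variance-stabilizing transformation. Holland [6] showed that its vector-valued analogue does not exist for the trinomial distribution, and Bar-Lev et al. [1] classified exponential families under a different condition on the diagonal of the covariance matrix. We know of no earlier classification or optimal accuracy guarantee for (1).

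Several of our tools are classical. We use the FKG inequality [4], Birkhoff's description of lattices of sets [2], and faces of order polytopes [12]. Multi-kink solutions are due to Hirota [5], and their determinantal treatment is well known [11], so we claim no novelty for Lemma A.2. The computation in Lemma C.4 is a version of the Painlevé test [10, 14]. Another characterization of sine-Gordon by the form of one solution is Mandel's theorem on breathers [8]. Our contribution is the converse to Lemma A.2, in which neither a particular nonlinearity nor integrability is assumed.

## 3 Auxiliary Loss Development

### 3.1 Output Codes

Let us represent the classes by a finite *code* $\mathcal A\subset\mathbb R^q$ with fixed weights $\omega_a>0$, and set
$$
\tau(p)=\sum_{a\in\mathcal A}\omega_ae^{a^Tp},\qquad \psi=\log\tau .
$$
The model predicts a random codeword $Y$ with $\mathbb P_p[Y=a]=\omega_ae^{a^Tp}/\tau(p)$. Its cross-entropy loss is
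$$
\ell(p,y)=\psi(p)-y^Tp-\log\omega_y .
$$
The one-hot code with equal weights gives the usual softmax loss.

Subscripts on functions denote partial derivatives. The Hessian of $\ell$ has entries $\psi_{ij}=\operatorname{Cov}_p(Y_i,Y_j)$. These do not depend on $y$, so nothing is gained by letting $z$ depend on $y$. We assume throughout that no coordinate is constant on $\mathcal A$, so that $\psi_{ii}>0$.

### 3.2 Optimal Auxiliary Losses

Since LEHI divides by a square root, let us define the *distortion* of $z\in C^1(\mathbb R^q)$ as the least $D\in[1,\infty)$ for which some $c>0$ gives
$$
\sqrt{\psi_{ii}(p)}\le c\,|z_i(p)|\le D\sqrt{\psi_{ii}(p)}\quad\text{for all } p\in\mathbb R^q \text{ and } i\in[q].
$$
If there is no such $D$, the distortion is $\infty$. For a last-layer weight and a single sample, $D$ bounds the mismatch between the auxiliary gradient and the square root of the true Hessian entry, up to the common scale $c$. Let $D_*$ be the infimum of the distortion over all $z$.

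Call $\mathcal A\subseteq\{0,1\}^q$ a *lattice code* if, after some bits are complemented, it is closed under coordinatewise AND and OR. Let $q_{\max}$ be the largest number of bits in a factor of the finest decomposition of $\mathcal A$ as a Cartesian product.

**Theorem 3.1.** *Let $\mathcal A\subseteq\{0,1\}^q$ have equal weights, and suppose that no two bits are equal or complementary on $\mathcal A$. Then*
$$
D_*=\begin{cases}q_{\max}&\text{if $\mathcal A$ is a lattice code,}\\ \infty&\text{otherwise.}\end{cases}
$$
*In the first case, after the bits are complemented, the optimum is attained by*
$$
z(p)=\sum_{i\in[q]}\arcsin\big(2\,\mathbb P_p[Y_i=1]-1\big).
$$

Changing the weights changes each variance by a bounded factor. Thus the criterion for $D_*<\infty$ holds for all weights.

A code with $C$ affinely independent codewords can represent every positive distribution on $C$ classes. Such codes are the linear parameterizations of the softmax model.

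**Theorem 3.2.** *Let $\mathcal A$ consist of $C$ affinely independent vectors, with any weights. If, after the signs of some coordinates are changed, the codewords are totally ordered coordinatewise, then $D_*=C-1$ and this value is attained. Otherwise, $D_*=\infty$.*

### 3.3 Exact Auxiliary Losses

Let us now allow arbitrary real codes and weights. Given distinct $\kappa_1,\dots,\kappa_N>0$ and amplitudes $c_1,\dots,c_N>0$, define the $N\times N$ matrix
$$
M(s,t)=\left[\frac{2\sqrt{\kappa_j\kappa_k}}{\kappa_j+\kappa_k}\,c_k\,e^{\kappa_ks+t/\kappa_k}\right]_{j,k\in[N]}
$$
and the functions
$$
\Psi=\log\det(I+M^2),\qquad \Theta=2\operatorname{tr}\arctan M. \tag{2}
$$
When $N=1$ and $M=e^{p/2}$, one finds $\Psi=\log(1+e^p)$ and $\Theta=\arcsin(\tanh(p/2))+\pi/2$. This is the binary pair of [15].

**Theorem 3.3.** *For any finite code $\mathcal A\subset\mathbb R^q$ and any positive weights, the following are equivalent.*

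1. *Equation (1) has a $C^1$ solution on some nonempty open set.*
2. *Equation (1) has a real-analytic solution on $\mathbb R^q$.*
3. *The function $\psi$ is an affine function plus a sum of heads that involve pairwise disjoint sets of coordinates, each of one of two kinds:*
   - *a **scalar head** $\phi(u^Tp)$, where $u\neq0$ and $e^{\phi}$ is a finite positive combination of real exponentials;*
   - *a **kink head** $m\Psi(u^Tp,v^Tp)$, where $m$ is a positive integer, $N\ge2$, and $u,v$ are nonzero vectors with disjoint supports.*

*Every such sum comes from a finite code with positive weights. A solution of (1) is obtained by adding $\int_0^{u^Tp}\sqrt{\phi''}$ for each scalar head and $\sqrt m\,\Theta(u^Tp,v^Tp)$ for each kink head.*

The proof proceeds as follows. For two outputs, (1) forces a wave equation $z_{12}=F(z)$ with an unknown $F$. The complex zeros of $\tau$ force $F$ to be a sine, and an expansion at infinity then identifies the solution. Finally, three distinct directions cannot be coupled in this way.

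## 4 Examples

### 4.1 Standard Codes

The following values hold with equal weights.

| Prediction task | $D_*$ |
|---|---|
| $q$ unconstrained binary labels | $1$ |
| $q$ labels in a connected hierarchy of implications | $q$ |
| $C\ge3$ classes, one-hot code | $\infty$ |
| $C$ classes, logits $0,\ p_1,\ p_1+p_2,\ \dots$ | $C-1$ |
| exactly $k$ of $q\ge3$ labels, $0<k<q$ | $\infty$ |

The second row is the model of Deng et al. [3] without exclusion constraints. For the third and last rows, any choice of complemented bits treats some two bits alike. Two codewords that differ by swapping those bits then have an OR outside the code.

The third and fourth rows describe the same family of class distributions. Thus a cumulative-sum output layer reduces the optimal distortion from infinity to $C-1$, and no linear parameterization does better.

### 4.2 Coupled Outputs

Each coordinate in a kink head takes at least three values. Hence, for a binary code with arbitrary weights and no equal or complementary bits, (1) is solvable only if the bits are independent. In particular, an Ising output layer with any nonzero coupling has no exact auxiliary loss, even locally.

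A five-class kink head is obtained with $\kappa=(\sqrt2,1/\sqrt2)$, $c_1=c_2=3$, and $(s,t)=\sqrt2\,p$:
$$
\tau=1+9e^{4p_1+2p_2}+16e^{3p_1+3p_2}+9e^{2p_1+4p_2}+e^{6p_1+6p_2},
$$
$$
z=2\arg\left(1-e^{3p_1+3p_2}+3\mathrm i\,(e^{2p_1+p_2}+e^{p_1+2p_2})\right).
$$
Here the outputs are coupled and the Hessian has full rank, yet (1) holds everywhere.

## 5 Conclusion

We have classified the cross-entropy losses that admit exact Hessian imitation, and found optimal auxiliary losses for binary codes and for the softmax model. The results concern gradients of a scalar loss, as proposed in [15]; they do not restrict methods that backpropagate a vector field that is not a gradient. The distortion bounds are taken over all outputs, whereas Theorem 3.3 is also local. We make no claim about training performance, and it would be of interest to test LEHI with the cumulative code.

## A Loss Function Derivation

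### A.1 Arcsine Loss

**Lemma A.1.** *Let $B_1,\dots,B_r$ be nonconstant $\{0,1\}$-valued functions of $Y$ with nonnegative pairwise covariances for every $p$. Suppose that $Y_i=\mathrm{const}+\sum_kd_{ik}B_k$ with all $d_{ik}\ge0$. Then $z=\sum_k\arcsin(2\mathbb E_p[B_k]-1)$ satisfies*
$$
\sqrt{\psi_{ii}}\le z_i\le r_i\sqrt{\psi_{ii}},
$$
*where $r_i$ is the number of $k$ with $\operatorname{Cov}_p(Y_i,B_k)\not\equiv0$.*

*Proof.* Since $\partial_i\mathbb E_p[B_k]=\operatorname{Cov}_p(Y_i,B_k)$, one has
$$
z_i=\sum_k\frac{\operatorname{Cov}_p(Y_i,B_k)}{\operatorname{sd}(B_k)},
$$
where sd denotes standard deviation. Cauchy–Schwarz gives the upper bound. Dropping the nonnegative cross terms and using the triangle inequality gives $z_i\ge\sum_kd_{ik}\operatorname{sd}(B_k)\ge\operatorname{sd}(Y_i)$. ∎

### A.2 Kink Loss

**Lemma A.2.** *For nonzero real amplitudes of any signs, the functions (2) are real analytic on $\mathbb R^2$ and satisfy*
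$$
\Theta_s^2=\Psi_{ss},\qquad \Theta_t^2=\Psi_{tt},\qquad \Psi_{st}=\sin^2\Theta,\qquad \Theta_{st}=\tfrac12\sin2\Theta .
$$
*If all amplitudes are positive, then $e^\Psi$ is a finite positive combination of exponentials.*

*Proof.* Write $M=\Gamma E$ with $E=\operatorname{diag}(c_ke^{\kappa_ks+t/\kappa_k})$. The matrix $\Gamma$ is the Gram matrix of the functions $\sqrt{2\kappa_j}e^{-\kappa_jx}$ on $(0,\infty)$, so it is positive definite. Thus $M$ is similar to the real symmetric matrix $\Gamma^{1/2}E\Gamma^{1/2}$, which gives analyticity.

The matrix $M$ is also similar to the complex symmetric matrix $S=[2b_jb_k/(\kappa_j+\kappa_k)]$, where $b_j=\sqrt{c_j\kappa_j}\,e^{(\kappa_js+t/\kappa_j)/2}$. With $K=\operatorname{diag}(\kappa_j)$, one has $S_s=bb^T$, $S_t=K^{-1}bb^TK^{-1}$, and
$$
K(I\pm\mathrm iS)-(I\mp\mathrm iS)K=\pm2\mathrm i\,bb^T. \tag{3}
$$
Define $R_\pm=(I\pm\mathrm iS)^{-1}$, $\alpha_\pm=b^TR_\pm b$, $\beta_\pm=b^TR_\pm K^{-1}b$, and
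$$
F_\pm=\log\det(I\pm\mathrm iS)=(\Psi\pm\mathrm i\Theta)/2 .
$$
Differentiation gives
$$
\partial_sF_\pm=\pm\mathrm i\alpha_\pm,\qquad 
\partial_s^2F_\pm=\pm\mathrm i\,b^TKR_\pm b+\alpha_\pm^2,\qquad 
\partial_s\partial_tF_\pm=\pm\mathrm i\beta_\pm+\beta_\pm^2 .
$$
Multiplying the upper case of (3) by $b^TR_-$ on the left and $R_+b$ on the right gives $b^TK(R_--R_+)b=2\mathrm i\alpha_+\alpha_-$. Hence $\Psi_{ss}=(\alpha_++\alpha_-)^2=\Theta_s^2$. The identity in $t$ follows because $\kappa_j\mapsto1/\kappa_j$ preserves $\Gamma$.

The matrix determinant lemma applied to (3) gives $e^{\mp\mathrm i\Theta}=1\mp2\mathrm i\beta_\pm$. Therefore $\partial_s\partial_tF_\pm=(1-e^{\mp2\mathrm i\Theta})/4$. The sum and difference of these equations are the last two identities.

For positive amplitudes $S$ is real, and the Cauchy–Binet formula gives
$$
\det(I+S^2)=\sum_{|J|=|L|}(\det S_{J,L})^2 .
$$
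Each minor is a real constant times one exponential. ∎

## B Proofs of Theorems 3.1 and 3.2

If $z$ has finite distortion $D$, then each $z_i$ has constant sign. Replacing $p_i$ by $-p_i$ negates coordinate $i$ of the code. Translating the code changes $\psi$ only by a linear function, so for a binary code this amounts to complementing a bit. After such changes and a rescaling of $z$, one has
$$
\sqrt{\psi_{ii}}\le z_i\le D\sqrt{\psi_{ii}}\quad\text{for all } i\in[q]. \tag{4}
$$
Let $P=\operatorname{conv}\mathcal A$. For a vertex $a$ of $P$, let $\mathcal N_a$ be the open convex cone of vectors $n$ for which $a$ is the unique maximizer of $n^Tx$ over $P$.

**Lemma B.1.** *Under (4), the following hold.*

*(a) As $t\to\infty$, $z(tn)$ tends to a constant $z[a]$, locally uniformly in $n\in\mathcal N_a$.*

*(b) If $[a,b]$ is an edge of $P$ and $b_i>a_i$ for some $i$, then $\lambda\le z[b]-z[a]\le D\lambda$ for some $\lambda>0$. If the edge contains only two codewords, one may take $\lambda=\pi$.*

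*(c) The endpoints of each edge are comparable coordinatewise, and each face has a least and a greatest vertex.*

*Proof.* On a compact convex subset of $\mathcal N_a$, the variances $\psi_{ii}(tn)$ decay exponentially in $t$, uniformly in $n$. By (4), so does $\nabla z(tn)$. Integrating along and between rays proves (a).

For (b), let $n$ expose the edge $E=[a,b]$, and let $\psi^E$ be defined using only the codewords on $E$. For small $\delta>0$ one has $n+\delta e_i\in\mathcal N_b$ and $n-\delta e_i\in\mathcal N_a$. On the segment $\{tn+se_i:|s|\le\delta t\}$, the codewords off $E$ have exponentially small probability. Hence $\sqrt{\psi_{ii}(tn+se_i)}$ differs from $\sqrt{\psi^E_{ii}(se_i)}$ by an exponentially small amount. Integrating (4) along the segment and letting $t\to\infty$ proves the inequalities with
$$
\lambda=\int_{\mathbb R}\sqrt{\psi^E_{ii}(se_i)}\,ds\in(0,\infty).
$$
For two codewords, a change of variable gives $\lambda=\int_{\mathbb R}(2\cosh(x/2))^{-1}dx=\pi$.

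An edge with incomparable endpoints would give both $z[b]>z[a]$ and $z[a]>z[b]$, so there is none. At a vertex that minimizes the coordinate sum over a face, all edges of that face therefore point into $\mathbb R^q_+$. The face lies in the cone generated by these edges, so the vertex is least. The same argument gives a greatest vertex. ∎

*Proof of Theorem 3.1.* Suppose that (4) holds. For $a,b\in\mathcal A$, consider the face obtained by fixing the bits on which $a$ and $b$ agree. Its least and greatest vertices must be $a\wedge b$ and $a\vee b$. Thus $\mathcal A$ is closed under AND and OR, which proves the second case.

Since no bit is constant, $\mathcal A$ contains $0$ and $\mathbf 1$. Consider the implications $a_i\le a_j$ that hold throughout $\mathcal A$. They form a partial order on the bits. Every binary vector $x$ satisfying them is a codeword, because
$$
x=\bigvee_{i:\,x_i=1}\ \bigwedge\{a\in\mathcal A:a_i=1\}.
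$$
No implication can join two factors of a Cartesian product. Hence the connected components of this order are the factors in the finest decomposition of $\mathcal A$.

Let $J$ be a component with $q_{\max}$ bits, and let $\mathbf 1_J$ be its indicator vector. The segment $[0,\mathbf 1_J]$ is an edge of $P$: it is the face on which the bits outside $J$ vanish and all implications within $J$ are equalities. A linear extension of the order also gives an increasing path of $q_{\max}$ edges from $0$ to $\mathbf 1_J$, changing one bit at a time. Each edge of a binary code contains only two codewords, so Lemma B.1 yields
$$
q_{\max}\pi\le z[\mathbf 1_J]-z[0]\le D\pi .
$$

For the upper bound, recall the FKG inequality [4]. On a finite distributive lattice, increasing functions have nonnegative covariance under any positive distribution with $\mathbb P[a\wedge b]\,\mathbb P[a\vee b]\ge\mathbb P[a]\,\mathbb P[b]$. For a lattice code, after the bits are complemented, $\mathbb P_p$ satisfies this condition with equality. Bits in different factors are independent. Lemma A.1 with $B_k=Y_k$ therefore gives distortion at most $q_{\max}$. ∎

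*Proof of Theorem 3.2.* Every pair of codewords spans an edge that contains no other codeword. Under (4), Lemma B.1 shows that they form a chain $a^0\le\dots\le a^{C-1}$ and that
$$
(C-1)\pi\le z[a^{C-1}]-z[a^0]\le D\pi .
$$
Conversely, given such a chain, let $B_k$ indicate the event $Y\ge a^k$ for $k\in[C-1]$. Nested events have nonnegative covariance, and $Y=a^0+\sum_k(a^k-a^{k-1})B_k$. Lemma A.1 gives distortion at most $C-1$. ∎

## C Proof of Theorem 3.3

Lemma A.2 and the chain rule prove $3\Rightarrow2$ and the final assertions of the theorem. The implication $2\Rightarrow1$ is immediate.

If statement 1 holds, then after sign changes the real-analytic form $\sum_i\sqrt{\psi_{ii}}\,dp_i$ is closed on a ball. It is therefore closed, and hence exact, on $\mathbb R^q$. Thus it remains to prove statement 3 when $z$ is real analytic and $z_i=\sqrt{\psi_{ii}}$ everywhere.

In Lemmas C.1–C.5, we assume in addition that
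$$
q=2,\qquad \mathcal A\text{ is not contained in a line},\qquad g:=\psi_{12}\not\equiv0. \tag{5}
$$
We translate the least vertex of $P$ to $0$, and normalize $\omega_0=1$ and $z[0]=0$. Since $z$ is strictly increasing, $z>0$.

**Lemma C.1.** *There is a nonconstant real-analytic function $G$ on $z(\mathbb R^2)$ with $g=G(z)$ and $z_{12}=G'(z)/2$. Every edge of $P$ has finite positive slope.*

*Proof.* Differentiating (1) gives $g_1=2z_1z_{12}$ and $g_2=2z_2z_{12}$, so $dg=2z_{12}\,dz$. Since $z$ increases strictly in both variables, each level set is a graph over an interval and is connected. This gives $G$. As $g\to0$ along rays in $\mathcal N_0$ and $g\not\equiv0$, the function $G$ is nonconstant.

By Lemma B.1(c), it remains to exclude edges parallel to an axis. Suppose that $n=\pm e_2$ exposes an edge $E$. Along $tn+se_1$ with $s\in[0,1]$, both $g$ and $z_2$ decay exponentially as $t\to\infty$. Hence $z$ tends to a function of $s$ whose derivative is $\sqrt{\psi^E_{11}(se_1)}>0$. It follows that $G$ vanishes on an interval, a contradiction. The other axis is treated in the same way. ∎

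In particular, all nonzero codewords have strictly positive coordinates. Likewise, the greatest vertex strictly exceeds all other codewords in both coordinates.

Let us now regard $\tau$ as an entire function on $\mathbb C^2$. Let $\mathbb T$ be the compact group obtained as the closure of $\{(e^{\mathrm ia^T\eta})_{a\in\mathcal A}:\eta\in\mathbb R^2\}$. For $\theta\in\mathbb T$, define the *twist*
$$
\tau^\theta=\sum_a\omega_a\theta_ae^{a^Tp},
$$
with zero set $Z^\theta$ and mixed derivative $g^\theta=\partial_1\partial_2\log\tau^\theta$. Each twist is a locally uniform limit of translates of any other twist. Consequently, *a constant-coefficient polynomial identity among the derivatives of one twist holds for all twists*. We write $Z$ for the zero set of $\tau$ itself.

**Lemma C.2.** *The set $Z$ is nonempty. For some $\theta$, there is a point near which neither $g^\theta$ nor $1/g^\theta$ is holomorphic.*

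*Proof.* First, $t\mapsto\tau(td)$ has a complex zero for every nonzero $d\in\mathbb C^2$. Otherwise, Hadamard's theorem would make it a single exponential. As the weights are positive, $a^Td$ would then be constant on $\mathcal A$, contrary to (5).

Suppose that the second assertion fails. No $Z^\theta$ contains a piece of a line parallel to an axis, since the constant term cannot cancel along such a line. At a smooth point of $Z^\theta$, with reduced local equation $h=0$ and multiplicity $m$, one has
$$
g^\theta=-m\,h_1h_2/h^2+O(1/h). \tag{6}
$$
Thus $g^\theta$ has a pole of order exactly two along every branch of $Z^\theta$.

Near any point of $Z^\theta$, the function $1/g^\theta$ is holomorphic by supposition. It therefore equals $-h^2$ for a reduced local equation $h$. By (6), $h_1h_2=1/m$ on each branch, and by continuity this holds at the point itself. Hence $Z^\theta$ is smooth and is locally a graph $p_1=\varphi(p_2)$.

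We claim that the local graphs of $Z$ extend to entire functions. Dominance of the least or greatest codeword gives a constant $c$ with
$$
|\operatorname{Re}p_1|\le c\,(1+|\operatorname{Re}p_2|)\quad\text{on every }Z^\theta. \tag{7}
$$
Around any zero of a twist, choose a bidisc $\Delta_1\times\Delta_2$ such that this twist and all nearby twists are nonzero on $\partial\Delta_1\times\overline{\Delta_2}$. For these twists, the projection of the zero set in the bidisc to $\Delta_2$ is proper and locally biholomorphic. That zero set is therefore a union of graphs over all of $\Delta_2$.

A point $x+\mathrm i\eta\in Z$ corresponds to a real zero $x$ of a twist. By (7), the set
$$
\{(\theta,x)\in\mathbb T\times\mathbb R^2:\tau^\theta(x)=0,\ |x_2|\le R\}
$$
is compact for every $R$. So the local graphs of $Z$ through points with $|\operatorname{Re}p_2|\le R$ extend to discs of a uniform radius. The monodromy theorem proves the claim.

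By (7) and the Borel–Carathéodory inequality, each of these entire functions is affine. Thus $Z$ is a union of complex lines. They are disjoint because $Z$ is smooth, so they share a direction $d$. Since $0\notin Z$, the line $\mathbb Cd$ misses $Z$, contradicting the first paragraph. ∎

The next lemma is the main step. It determines the form of $G$ by rescaling around the point just found.

**Lemma C.3.** *There are a positive integer $k$ and a Laurent polynomial $\tilde\rho$ such that $G(\zeta)=\tilde\rho(e^{\mathrm i\zeta/\sqrt k})$.*

*Proof.* Set $Q=g_2^2/\psi_{22}$. On $\mathbb R^2$ one has $Q=G'(z)^2$, so $dg\wedge dQ=0$, and this identity holds for every twist. Work for now with the twist from Lemma C.2, drop the superscript, and move the point to the origin.

*Step 1: choice of scale.* We find integers $l,\nu\ge1$ and a polynomial $\varphi$ of degree less than $\nu$, with $\varphi(0)=0$, such that under
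$$
p_1=\epsilon^l,\qquad p_2=\varphi(\epsilon)+\epsilon^\nu\xi, \tag{8}
$$
the function $g$ tends, as $\epsilon\to0$ for generic $\xi$, to a nonconstant rational function $\rho(\xi)$.

Write $g=A/B$ with coprime holomorphic germs. Both vanish at the origin, and $p_1$ does not divide $B$. Choose a constant $c$ such that $p_1$ does not divide $A-cB$. The Weierstrass preparation theorem and Puiseux's theorem give, for a suitable $l$,
$$
g-c=(\text{unit})\prod_j\big(p_2-\varphi^j(\epsilon)\big)^{m_j}.
$$
Here the $\varphi^j$ are distinct convergent power series vanishing at $0$, and the integers $m_j$ include both signs, say $m_1>0>m_2$.

For a power series $\varphi$ and a real $\nu>0$, the order of $g-c$ in $\epsilon$ under (8) is
$$
V(\varphi,\nu)=\sum_jm_j\min\{\nu,\operatorname{ord}(\varphi-\varphi^j)\}.
$$
The leading coefficient is rational in $\xi$. Its order at $0$ and its degree at infinity are, respectively, the right and left slopes of $V(\varphi,\cdot)$ at $\nu$.

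Take $\varphi=\varphi^1$ and decrease $\nu$ from infinity to $\operatorname{ord}(\varphi^1-\varphi^2)$. Then switch to $\varphi=\varphi^2$ and increase $\nu$ to infinity. Along this path $V$ is continuous and piecewise linear, and it runs from $+\infty$ to $-\infty$. At its first zero, $\nu$ is rational and the incoming slope is nonzero, so the leading coefficient is nonconstant. Enlarging $l$ makes $\nu$ an integer, and truncating $\varphi$ below degree $\nu$ only translates $\rho$.

*Step 2: the limit.* In the coordinates (8), write $\tau=\epsilon^r\hat\tau(\epsilon,\xi)$, where $\hat\tau$ is entire and $T(\xi)=\hat\tau(0,\xi)$ is a nonzero polynomial. Set $\Lambda=\hat\tau_\xi/\hat\tau$ and $L=T'/T$. Then $\psi_2=\epsilon^{-\nu}\Lambda$, and the chain rule gives
$$
l\,\epsilon^{l+\nu}g=\epsilon\Lambda_\epsilon-\nu(\xi\Lambda)_\xi-\epsilon^{1-\nu}\varphi'(\epsilon)\Lambda_\xi,
\qquad \frac1Q=\frac{\Lambda_\xi}{g_\xi^2}. \tag{9}
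$$
If $T(\xi_0)\ne0$, then near $(0,\xi_0)$ the function $g$ is a holomorphic function divided by a power of $\epsilon$. By Step 1, it is holomorphic there.

If also $\rho'(\xi_0)\neq0$, then $(\epsilon,g)$ are local coordinates and $1/Q$ is holomorphic. Since $dg\wedge dQ=0$, there is a holomorphic function $W$ with
$$
1/Q=W(g),\qquad W(\rho)=L'/(\rho')^2. \tag{10}
$$
As $\psi_{22}\not\equiv0$, it follows that $L'\not\equiv0$.

If $\varphi\ne0$, the last term of the first equation in (9) is unbounded as $\epsilon\to0$ for generic $\xi$, while all other terms are bounded. Hence $\varphi=0$, and that equation gives $(\xi L)'=0$. Therefore $T$ is a multiple of $\xi^k$ for some integer $k\ge1$. It follows that $\rho$ has no pole in $\mathbb C\setminus\{0\}$, so it is a Laurent polynomial.

*Step 3: return to $G$.* By (10), on an open set the pair $(g,Q)$ lies on the irreducible algebraic curve parameterized by
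$$
\xi\mapsto\big(\rho(\xi),\,-\xi^2\rho'(\xi)^2/k\big).
$$
The equation of this curve gives a polynomial differential identity, so it also holds for the original $\tau$. Thus $(G,(G')^2)$ lies on the curve.

Off finitely many points, the parameterization has local analytic inverses. Since $G$ is nonconstant, on some interval there is an analytic function $\xi(\zeta)$ with
$$
G=\rho(\xi),\qquad (G')^2=-\xi^2\rho'(\xi)^2/k .
$$
Hence $(\xi')^2=-\xi^2/k$, so $\xi$ is a constant multiple of $e^{\pm\mathrm i\zeta/\sqrt k}$. Analyticity of $G$ completes the proof. ∎

**Lemma C.4.** *There are a positive integer $m$ and a real $\mu\ne0$ such that $G(\zeta)=m\mu\sin^2(\zeta/\sqrt m)$.*

*Proof.* Choose a generic point of $Z$, near which $\tau=h^m$ with $h_1h_2\ne0$. There,
$$
\psi_{ii}=-m\,(h_i^2-hh_{ii})/h^2 .
$$
Continue $z$ analytically into this neighborhood through the connected set on which $\tau$, $\psi_{11}$, and $\psi_{22}$ are nonzero. The identities $z_i^2=\psi_{ii}$ and $g=G(z)$ persist, since $G$ is entire by Lemma C.3.

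Thus $z_i$ equals $\pm\mathrm i\sqrt m\,h_i/h$ plus a holomorphic function. The two signs agree, because $z_1/z_2=g_1/g_2$, which tends to $h_1/h_2$ on $Z$ by (6). Consequently, $U=e^{\mp\mathrm iz/\sqrt m}$ equals $h$ times a holomorphic unit.

By Lemma C.3, $g$ is a finite combination of real powers of $U$. The powers are integers because $g$ is single-valued around $Z$, and the lowest is $-2$ by (6). Since $G$ is real on a real interval,
$$
g=\sum_{j=-2}^{2}\beta_jU^j\quad\text{with}\quad\beta_{-j}=\overline{\beta_j}.
$$
Now $\psi-m\log U$ is holomorphic, while $\psi_{11}=z_1^2=-mU_1^2/U^2$. Hence $U_{11}=0$ on $Z$. Moreover,
$$
U^2g=m(UU_{12}-U_1U_2)+O(U^2)=\beta_{-2}+\beta_{-1}U+O(U^2).
$$
Differentiating with respect to $p_1$ and restricting to $Z$ gives $\beta_{-1}U_1=-mU_{11}U_2=0$. Thus $\beta_{\pm1}=0$, and $G$ is a constant plus a sinusoid of frequency $2/\sqrt m$.

Finally, $g_1=\psi_{112}$ is a third central moment of the bounded vector $Y$, so $|g_1|=O(\psi_{11})$. Along $p=-t(1,1)$, both $G(z)=g$ and $G'(z)^2=g_1^2/\psi_{11}$ therefore tend to zero. So $G(0)=G'(0)=0$, which gives the stated form. ∎

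**Lemma C.5.** *One has $4\mu=a_1a_2>0$ for some codeword $a$. For some $N\ge2$, distinct $\kappa_j>0$, and positive amplitudes,*
$$
z=\sqrt m\,\Theta(\sqrt\mu\,p),\qquad \psi=m\Psi(\sqrt\mu\,p)+\text{an affine function}.
$$
*For each $j\in[N]$, there is a ray along which $z\to0$ and $z_1/z_2\to\kappa_j^2$.*

*Proof.* The function $\vartheta=z/\sqrt m$ satisfies
$$
g=m\mu\sin^2\vartheta,\qquad \vartheta_{12}=\tfrac\mu2\sin2\vartheta. \tag{11}
$$
Choose $n>0$ such that $n^Ta$ has a unique minimizer $a^*$ among the nonzero codewords. Consider $p=x-tn$ with $\|x\|<1$ and $t$ large. Expanding $\log\tau$ gives
$$
g=\omega_{a^*}a^*_1a^*_2\,e^{(a^*)^Tp}(1+H).
$$
Here $H$ is a convergent power series, without constant term, in the small quantities $e^{a^Tp}$ for $a\ne0$ and $e^{(a-a^*)^Tp}$ for $a\ne0,a^*$. Hence $\mu>0$.

Since $\vartheta$ is small and positive in this region, $\vartheta=\arcsin\sqrt{g/(m\mu)}$. This is a convergent power series, without constant term, in finitely many exponentials whose exponents $\gamma$ satisfy $n^T\gamma>0$. Thus
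$$
\vartheta=\sum_\gamma b(\gamma)e^{\gamma^Tp},
$$
with real coefficients and with finitely many exponents below any level of $n^T\gamma$. Such series have unique coefficients and can be differentiated term by term.

By (11), $(\gamma_1\gamma_2-\mu)b(\gamma)$ is a linear combination of products of at least three coefficients whose exponents add to $\gamma$. Call $\gamma$ *resonant* if $\gamma_1\gamma_2=\mu$ and $n^T\gamma>0$; both of its coordinates are then positive. Induction on $n^T\gamma$ shows that the resonant coefficients determine the series, and that every exponent that occurs is a sum of resonant exponents that occur.

Suppose that a resonant $\gamma$ occurs, and set $n_\gamma=(1/\gamma_1,1/\gamma_2)$. By the arithmetic-geometric mean inequality, $\gamma$ is the unique minimizer of $n_\gamma^T\gamma'$ among all nonempty sums $\gamma'$ of resonant exponents. By (11), $2\gamma$ is then the unique minimizer among the exponents of $g$.

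The expansion of $\log\tau$ shows that this minimum is attained by a nonzero codeword $a$ minimizing $n_\gamma^Ta$, whose coefficient in $g$ is $\omega_aa_1a_2\ne0$. Therefore $2\gamma\in\mathcal A$. This proves the first assertion and shows that only finitely many resonant exponents occur.

Write them as $\gamma^j=\sqrt\mu\,(\kappa_j,1/\kappa_j)$ for $j\in[N]$, and set $c_j=b(\gamma^j)/2$. By Lemma A.2, the function
$$
\Theta(\sqrt\mu\,p)=2\operatorname{tr}M-\tfrac23\operatorname{tr}M^3+\cdots
$$
solves the second equation in (11). It has the same resonant coefficients as $\vartheta$, since a sum of several resonant exponents is not resonant. The two functions therefore agree on an open set, and hence everywhere.

Along $p=-tn_{\gamma^j}$, the term $2c_je^{(\gamma^j)^Tp}$ dominates $\vartheta$ and its gradient. This gives $c_j>0$ and $z_1/z_2\to\kappa_j^2$.

By (1), (11), and Lemma A.2, the Hessians of $\psi$ and $m\Psi(\sqrt\mu\,p)$ agree. They have rank two by (5), so $N\ge2$. ∎

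It remains to pass from two outputs to any number of outputs.

*Proof of Theorem 3.3.* Call two coordinates *parallel* if one is an affine function of the other on $\mathcal A$. This is an equivalence relation. Up to a linear function,
$$
\psi(p)=\hat\psi\big((u^1)^Tp,\dots,(u^r)^Tp\big),
$$
where the supports of the vectors $u^j$ are the equivalence classes, and $\hat\psi$ is the restriction of $\psi$ to one coordinate from each class. Fixing coordinates preserves both (1) and the form of $\tau$; it replaces the code by its projection. We may therefore assume that no two coordinates are parallel.

Call distinct coordinates $i$ and $j$ *linked* if $\psi_{ij}\not\equiv0$. It suffices to show that no coordinate is linked to two others. Indeed, $\psi$ then splits into functions of single coordinates and of linked pairs, each of which is a restriction of $\psi$ up to a constant. The former are scalar heads, and the latter are kink heads by Lemma C.5.

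Suppose that coordinate $1$ is linked to both $2$ and $3$. By fixing generic values of the other coordinates, we may take $q=3$. Translate the least vertex to $0$ and set $z[0]=0$.

For all $p_3$ outside a discrete set, the slice in $(p_1,p_2)$ satisfies (5). Lemma C.1 shows that a codeword has $a_1=0$ if and only if $a_2=0$. The same holds for coordinates $1$ and $3$. Thus every nonzero codeword is strictly positive.

By Lemma B.1(a), $z(p-tn)\to0$ for every $p$ and every nonzero $n\ge0$. Hence $z$ has the normalization of Lemmas C.1–C.5 on every two-dimensional slice.

By Lemmas C.4 and C.5, the parameters $(m,\mu)$ of the $(p_1,p_2)$-slices lie in a countable set. One pair occurs for uncountably many $p_3$, so by analyticity the corresponding equation holds on $\mathbb R^3$. Arguing in the same way for the $(p_1,p_3)$-slices, one obtains
$$
z_{12}=\frac{\mu\sqrt m}{2}\sin\frac{2z}{\sqrt m},\qquad 
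z_{13}=\frac{\mu'\sqrt{m'}}{2}\sin\frac{2z}{\sqrt{m'}}.
$$
Computing $z_{123}$ in two ways gives
$$
\mu\cos(2z/\sqrt m)\,z_3=\mu'\cos(2z/\sqrt{m'})\,z_2 .
$$
Therefore $z_2/z_3\to\mu/\mu'$ along every ray on which $z\to0$.

On the other hand, the slice $p_1=0$ also satisfies (5). Its code is not collinear, and its mixed derivative cannot vanish identically: that would make $Y_2$ and $Y_3$ independent, although they vanish on the same event of probability strictly between $0$ and $1$. Lemma C.5 then gives two rays in this slice along which $z\to0$ and $z_2/z_3$ has the distinct limits $\kappa_1^2$ and $\kappa_2^2$. This contradiction completes the proof. ∎
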